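# Multivariate Signed Rank Tests and Estimators When the Dimension Grows With the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the signed rank test and location estimator of Hössjer and Croux when the dimension $p\ge3$ and the spherically symmetric error density both change with the sample size $n$. For square integrable scores and finite Fisher information, the test statistic is asymptotically normal in total variation under local alternatives, with no restriction on $p$. We also find the power at the larger distances that matter in high dimensions. For non-negative, non-decreasing scores with efficiency bounded away from zero, the classical limit law of the estimator holds whenever $p=o(n)$, and for gaussian data whenever $p=o(n^2)$. In neither case can $o$ be replaced by $O$. When $p$ is at least of order $n$, a one-dimensional minimization problem determines the error of the estimator, under an inverse moment condition. For Wilcoxon scores, gaussian data and $p\to\infty$, the efficiency of the estimator is $3/4$ if $\lim p/n^2\le\pi/4$, is larger beyond this point, and equals 1 if $p/n^2\to\infty$.

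**Key words and phrases.** Asymptotic efficiency, distribution free tests, high-dimensional data, R-estimators, spherical symmetry, Stein's method.

## 1 Introduction

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. vectors in $\mathbb R^p$, spherically symmetric around $\mu$, and let $a_n(1),\dots,a_n(n)$ be scores. Write $\mathbf U(\mathbf x)=\mathbf x/\|\mathbf x\|$ and

$$D_n(y_1,\dots,y_n)=\sum_{i=1}^n a_n(R(y_i))\,y_i,$$

where $R(y_i)$ is the rank of $y_i$. Hössjer and Croux (1995) proposed to test $\mu=\mathbf 0$ with the distribution free statistic

$$\mathbf T_n(\mathbf X)=\sum_{i=1}^n a_n(R(\|\mathbf X_i\|))\,\mathbf U(\mathbf X_i),\tag{1.1}$$

and to estimate $\mu$ by

$$\hat\mu_n=\arg\min_\theta D_n(\|\mathbf X_1-\theta\|,\dots,\|\mathbf X_n-\theta\|).\tag{1.2}$$

Their Theorems 2.1 and 2.3 give the normal limits of (1.1) and (1.2) for a fixed dimension and a fixed density. Letting $p\to\infty$ afterwards, they found that the gaussian efficiency of the Wilcoxon scores tends to $3/4$.

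In this paper $p\ge3$ and the density may vary with $n$. For square integrable scores and finite Fisher information, we show that the limit theorem for $\mathbf T_n$ holds in total variation for all such sequences. The estimator, for which we take non-negative, non-decreasing scores, behaves differently. Its classical limit law survives in a range of dimensions governed by the Fisher information of the distances, provided the efficiency stays away from zero. For $p$ at least of order $n$ we find the law that replaces it, under an inverse moment condition. One consequence is that the value $3/4$ is correct up to $p=\pi n^2/4$ and no further.

For fixed $p$, affine invariant tests related to (1.1) are due to Peters and Randles (1990) and Hallin and Paindaveine (2002). For growing $p$, sign tests have been studied by Wang, Peng and Li (2015), Paindaveine and Verdebout (2016) and Cutting, Paindaveine and Verdebout (2017). The spatial median is treated by Li and Xu (2022) and Cheng, Peng and Zou (2023), and the spatial Hodges–Lehmann estimator by Möttönen et al. (2023). Closest to our subject are Feng, Liu and Ma (2021) and Yan, Zhao and Feng (2025), who weight each sign by a given function of its distance and impose moment conditions. See Feng (2026) for a survey.

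We know of no earlier high-dimensional theory for the rank weights in (1.2). These weights couple the observations, which is the source of the transition at $p\asymp n^2$. Several of the papers above allow a general scatter matrix, whereas we treat spherical errors only. For M-estimators of regression, a failure of classical efficiencies in high dimensions was found by El Karoui et al. (2013).

Section 2 extends the classical theorems, and Section 3 describes the estimator when $p$ is at least of order $n$. Section 4 contains efficiencies and shows that the growth conditions are sharp. Proofs are given in the Appendix.

## 2 Asymptotics for the test and the estimator

All limits are taken as $n\to\infty$. The dimension, the density and $\mu$ may depend on $n$, and we suppress this in the notation. We use the following conditions.

**(i)** $\mathbf X_i=\mu+\mathbf e_i$, where the $\mathbf e_i$ are i.i.d. with density $k(\|\mathbf x\|)$ on $\mathbb R^p$, $p\ge3$.

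Let $G$ and $g$ be the distribution function and density of $r_i=\|\mathbf e_i\|$.

**(ii)** $k$ is locally absolutely continuous on $(0,\infty)$, and $0<I=E\varphi(r_1)^2/p<\infty$, where $\varphi=-k'/k$.

**(iii)** The functions $h_n(u)=a_n(\lceil nu\rceil)$ converge in $L^2(0,1)$ to some $h\ne0$.

The usual scores generated by a difference of two square integrable monotone functions satisfy (iii), see Hájek and Šidák (1967, Section V.1). Put

$$A=\frac{\|h\|_2^2}{p},\qquad A_n=\frac{\|h_n\|_2^2}{p},\qquad B=\frac{E[h(G(r_1))\varphi(r_1)]}{p},\qquad e(h,G)=\frac{B^2}{AI}.$$

We also need the Fisher information of the distances and its size relative to $I$,

$$J=\int_0^\infty\frac{g'(x)^2}{g(x)}\,dx,\qquad \kappa=\frac JI .$$

It always holds that $\kappa\le p$ (Lemma A.1), and $\kappa\le3$ for gaussian data.

Write $\mu=m\mathbf v$ with $m\ge0$ and $\|\mathbf v\|=1$. Let $G_\mu$ be the distribution function of $\|\mathbf X_1\|$, and put

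$$\delta^2=nIm^2,\qquad b=E\big[h(G_\mu(\|\mathbf X_1\|))\,\mathbf v^T\mathbf U(\mathbf X_1)\big].$$

We denote the total variation distance by $d_{TV}$, and the $\chi^2$-distribution with non-centrality parameter $\lambda$ by $\chi^2(p,\lambda)$.

**Theorem 2.1** *Suppose (i)–(iii) hold.*

*(a) If $\delta=O(1)$, then*

$$d_{TV}\Big(\mathbf T_n(\mathbf X)/\sqrt n,\ N_p(B\sqrt n\,\mu,\ A_n\mathbf I_p)\Big)\to0.\tag{2.1}$$

*(b) If $\delta^2=O(\sqrt p)$, then*

$$d_{TV}\Big(\|\mathbf T_n(\mathbf X)\|^2/(nA_n),\ \chi^2(p,\lambda_n)\Big)\to0\tag{2.2}$$

*with $\lambda_n=nb^2/A$. If moreover $\kappa=o(p+n^2)$, then (2.2) also holds with the classical value $\lambda_n=nB^2\|\mu\|^2/A$.*

The last condition holds for every density when $p=o(n^2)$, and for gaussian data in every dimension. Part (b) is needed because, when $p\to\infty$, the test has non-trivial power only for $\lambda_n$ at least of order $\sqrt p$.

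**Corollary 2.2** *Let $\chi^2_\alpha(p)$ be the $(1-\alpha)$-quantile of $\chi^2(p,0)$, and reject $\mu=\mathbf 0$ when $\|\mathbf T_n\|^2>nA_n\chi^2_\alpha(p)$. Under (i)–(iii) the level tends to $\alpha$. If $\delta^2=O(\sqrt p)$, the power is $P(\chi^2(p,\lambda_n)>\chi^2_\alpha(p))+o(1)$, with $\lambda_n$ as in Theorem 2.1.*

For the estimator we add one condition.

**(iv)** The scores are non-negative and non-decreasing.

The objective function in (1.2) is then convex. If it has several minimizers we take the one nearest to the sample mean, so that $\hat\mu_n$ is translation and orthogonally equivariant. From now on $\mathbf L_n$ is any non-random $q\times p$ matrix with orthonormal rows, with $q$ fixed.

**Theorem 2.3** *Suppose (i)–(iv) hold, $\liminf e(h,G)>0$, and*

$$\kappa p=o(n^2).\tag{2.3}$$

*Then*

$$\|nB(\hat\mu_n-\mu)-\mathbf T_n(\mathbf e)\|=o_p(\sqrt n),\qquad \sqrt{n/A}\,B\,\mathbf L_n(\hat\mu_n-\mu)\xrightarrow{d}N_q(\mathbf 0,\mathbf I_q).\tag{2.4}$$

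Since $\kappa\le p$, condition (2.3) holds for every density when $p=o(n)$. For a fixed $p\ge3$ and a fixed density, these three results contain the corresponding ones of Hössjer and Croux (1995).

## 3 The estimator when $p$ is at least of order $n$

The Fisher information is not needed in this section. Put

$$\rho^2=Er_1^{-2},\qquad \beta=E[h(G(r_1))/r_1],\qquad \gamma=\sqrt{n/p},$$

and assume:

**(v)** $\liminf p/n>0$, $\rho<\infty$ and $\rho=O(\beta)$.

For $s\ge0$, let $Q_s$ be the quantile function of $n\beta r_1+\gamma sZ$, where $Z$ is standard normal and independent of $r_1$. For a non-decreasing function $Q$ on $(0,1)$, let $\mathcal Z(Q)$ consist of the square integrable functions $\zeta\circ Q$ with $\zeta$ non-decreasing and 1-Lipschitz. This is a closed convex subset of $L^2(0,1)$. Define

$$N(Q,s)=\sup\Big\{\int_0^1hz:\ z\in\mathcal Z(Q),\ \|z\|_2\le s\Big\},$$

$$\Psi_n(s)=\frac{s^2}2+\int_0^1h\,(Q_s-Q_0)-N(Q_s,s).\tag{3.1}$$

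**Theorem 3.1** *Suppose (i) and (iii)–(v) hold. Then $\Psi_n$ has a minimizer $s_n\ge0$, and*

$$\sqrt n\,\beta\,\|\hat\mu_n-\mu\|-s_n\xrightarrow{p}0.\tag{3.2}$$

*If $\liminf s_n>0$, then $\sqrt{np}\,\beta s_n^{-1}\mathbf L_n(\hat\mu_n-\mu)\xrightarrow{d}N_q(\mathbf 0,\mathbf I_q)$.*

**Corollary 3.2** *If in addition $p/n\to\infty$, both conclusions hold with $s_n$ replaced by $\|\tilde h_n\|_2$, where $\tilde h_n$ is the $L^2$-projection of $h$ onto $\mathcal Z(n\beta G^{-1})$.*

Thus the estimator behaves as if $h$ had been replaced by its best approximation with increments at most those of $n\beta G^{-1}$.

## 4 Asymptotic efficiencies

Consider first normal scale mixtures, $\mathbf e_1=\sigma\mathbf Z$ with $\mathbf Z\sim N_p(\mathbf 0,\mathbf I_p)$, where $\sigma$ is independent of $\mathbf Z$ and has a fixed law with $E\sigma^{-2}<\infty$. Convexity of the Fisher information and Lemma A.1 give $J\le3E\sigma^{-2}$ and $E\sigma^{-2}/3\le I\le E\sigma^{-2}$. Hence $\kappa\le9$, and the classical power formula is valid in every dimension.

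Under (iv), both $\beta$ and $B$ are of order $p^{-1/2}$ for these laws, so (2.4) holds for $p=o(n^2)$. If the density of $\sigma$ has finite Fisher information, as for the multivariate $t$-distributions, conditioning on $\|\mathbf Z\|$ gives $J=O(1/p)$. Then (2.4) holds in every dimension.

For gaussian data there is a transition. Let $\bar h=\int_0^1h$, and let $\Phi$ be the standard normal distribution function. The limit in (4.1) below is the efficiency relative to the sample mean.

**Corollary 4.1** *Suppose (iii)–(iv) hold, $\mathbf e_i\sim N_p(\mathbf 0,\mathbf I_p)$, $p\to\infty$ and $n/\sqrt{2p}\to\eta\in[0,\infty]$. Let $\tilde h$ be the projection of $h$ onto $\mathcal Z(\eta\bar h\Phi^{-1})$, with $\tilde h=h$ if $\eta=\infty$. Then*

$$\frac{p}{n\|\hat\mu_n-\mu\|^2}\xrightarrow{p}\frac{\bar h^2}{\|\tilde h\|_2^2}.\tag{4.1}$$

*For Wilcoxon scores the limit is*

$$\Big(1+E\big[\min\{\eta|Z|,\ 2\Phi(|Z|)-1\}^2\big]\Big)^{-1},\tag{4.2}$$

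*which equals $3/4$ if and only if $\lim p/n^2\le\pi/4$.*

Table 1: Gaussian efficiency (4.2) of the Wilcoxon estimator

| $\lim p/n^2$ | $\le\pi/4$ | 1 | 2 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| efficiency | 0.750 | 0.754 | 0.815 | 0.909 | 0.952 | 1.000 |

When $p/n^2\to\infty$ we have $\tilde h=\bar h$, so all scores satisfying (iii)–(iv) give efficiency 1. Informally, each observation pulls $\hat\mu_n$ towards itself and shortens its own distance by an amount of order $\sqrt p/n$. For $p\asymp n^2$ this is comparable with the spread of the distances, and their ordering changes.

The Wilcoxon test keeps its classical power formula in every dimension. Beyond $p=\pi n^2/4$, the test and the estimator therefore have different efficiencies.

Corollary 4.1 shows that $o$ cannot be replaced by $O$ in (2.3). The next example shows the same for the ranges $p=o(n^2)$ for the test and $p=o(n)$ for the estimator, which apply to arbitrary densities.

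**Proposition 4.2** *Take Wilcoxon scores, $h(u)=2u$, let $r_1=\exp(Z/p)$ with $p\to\infty$, and put $\nu=1/\sqrt\pi$. Then $I\sim2p$, $\kappa\sim p/2$ and $B\to1+\nu$.*

*(a) If $p=n^2$ and $m=p^{-1/2}$, then $\delta^2\sim2\sqrt p$ and $b/m\to1+\nu/\sqrt2$, so the classical power formula fails.*

*(b) If $p=n$, then $\sqrt n\|\hat\mu_n-\mu\|$ converges in probability to the root of $s+\nu s/\sqrt{1+s^2}=\|h\|_2$, whereas (2.4) would give $\|h\|_2/(1+\nu)$.*

## A Appendix

It suffices to prove each claim along a further subsequence of any given subsequence. We may therefore assume that $p$ is constant or tends to infinity, and likewise that other real sequences have limits.

For $x,y\in\mathbb R^n$, put $\langle x,y\rangle=n^{-1}\sum x_iy_i$ and $|x|_n=\langle x,x\rangle^{1/2}$. Products and functions of such vectors are taken coordinatewise, and $r=(r_1,\dots,r_n)$. Let $w(y)$ have coordinates $a_n(R(y_i))$, with ties broken arbitrarily. We often use that sorting is a contraction for $|\cdot|_n$. The symbol $\epsilon_n$ stands for sequences that tend to zero and depend only on the scores.

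By (iii) the functions $h_n^2$ are uniformly integrable. Hence there is a non-decreasing function $\omega$, free of $n$ and with $\omega(0+)=0$, such that

$$|w(y)\xi|_n\le\omega(|\xi|_n)\qquad\text{for all }y\text{ and all }\xi\in[-1,1]^n.\tag{A.1}$$

In particular $\max_ia_n(i)^2/\sum_ia_n(i)^2\le\epsilon_n$. If the pairs $(\xi_i,V_i)$ are i.i.d. and $\xi_i$ is uniform on $(0,1)$, then truncation of $h$ and a variance bound give

$$E\big|\langle h(\xi),V\rangle-E[h(\xi_1)V_1]\big|\le\epsilon_n(EV_1^2)^{1/2}.\tag{A.2}$$

**Lemma A.1** *Under (i)–(ii), $\sup g\le\sqrt J$ and*

$$pI=J+(p-1)(p-3)\rho^2\ge(p-2)^2\rho^2.$$

*Thus $(p-2)^{-2}\le\kappa/p\le1$ and $\rho^2\le9I/p$. Under (iii)–(iv), also $B\ge(p-1)\beta/p>0$.*

**Proof.** This is Hardy's inequality. We have $\ell(x):=-g'(x)/g(x)=\varphi(x)-(p-1)/x$. Integrating the derivative of $g(x)/x$ gives

$$\frac{g(x)}x+(p-2)\int_x^\infty\frac{g(u)}{u^2}\,du=\int_x^\infty\frac{\varphi(u)g(u)}u\,du .$$

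Cauchy–Schwarz yields $(p-2)^2\rho^2\le pI$. Hence $\liminf_{x\to0}g(x)/x=0$ and $E[\varphi(r_1)/r_1]=(p-2)\rho^2$. Expanding $J=E\ell(r_1)^2$ proves the identity, and $\sup g\le\int|g'|\le\sqrt J$. Finally,

$$pB=E[h(G(r_1))\ell(r_1)]+(p-1)\beta.\tag{A.3}$$

The expectation is non-negative under (iv), because $E[\ell(r_1)1\{r_1>x\}]=g(x)\ge0$. □

The next lemma is a uniform version of Hájek's approximation of scores.

**Lemma A.2** *Let $Y_1,\dots,Y_n$ be i.i.d. with a continuous distribution function $H$, which may depend on $n$. Then $E|w(Y)-h(H(Y))|_n^2\le\epsilon_n$. Further, if $|H(y)-H(Y)|_n\xrightarrow{p}0$ uniformly over a random set of vectors $y$, then $|w(y)-h(H(Y))|_n\xrightarrow{p}0$ uniformly over that set.*

**Proof.** Let $d_n$ be the $|\cdot|_n$-distance between the sorted vector $H(Y)$ and $(j/n)_{j\le n}$, so that $Ed_n^2=O(1/n)$. By the contraction property,

$$|R(y)/n-H(Y)|_n\le2|H(y)-H(Y)|_n+d_n.$$

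For any $L$-Lipschitz function $h^*$ it follows that

$$|w(y)-h(H(Y))|_n\le\|h-h^*\|_2+o(1)+L\big(2|H(y)-H(Y)|_n+d_n\big)+|(h-h^*)(H(Y))|_n.$$

The last term has second moment $\|h-h^*\|_2^2$. Choose $h^*$ close to $h$. □

**Lemma A.3** *Assume (i), (iii) and $\rho<\infty$. If $\rho|y-r|_n+|\xi|_n\xrightarrow{p}0$ uniformly over a random set of pairs $(y,\xi)$ with $\xi\in[-1,1]^n$, then, uniformly over that set,*

$$\langle w(y),(1-\xi)/r\rangle=\beta+o_p(\rho).$$

**Proof.** Since $|1/r|_n=O_p(\rho)$, (A.1) allows us to drop $\xi$. Let $f(x)=1/\max\{x,1/(K\rho)\}$. The expected fraction of indices with $f(r_i)\ne1/r_i$ is at most $K^{-2}$. By (A.1), replacing $1/r$ by $f(r)$ therefore costs an arbitrarily small multiple of $\rho$ with high probability, once $K$ is large.

The function $f$ is $K^2\rho^2$-Lipschitz, and $\langle w(y),f(y)\rangle$ depends only on the sorted vector $y$. So this quantity is within $\|h_n\|_2K^2\rho^2|y-r|_n=o_p(\rho)$ of both $\langle w(y),f(r)\rangle$ and $\langle w(r),f(r)\rangle$. It remains to note that $\langle w(r),1/r\rangle=\beta+o_p(\rho)$, by Lemma A.2 and (A.2). □

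For Theorem 2.1 we replace contiguity by an exact integration by parts. Passing from such an identity to a total variation bound is a standard use of Stein's method, see Cacoullos, Papathanasiou and Utev (1994). For its use with rotational symmetry, see Meckes and Meckes (2007).

Assume (i)–(iii), and put

$$y_i=\|\mathbf X_i\|,\quad t_i=\mathbf v^T\mathbf U(\mathbf X_i),\quad u_i=\mathbf v^T\mathbf U(\mathbf e_i),\quad c_i=\sqrt{(1-t_i^2)(1-u_i^2)}.$$

**Lemma A.4** *Let $d\in\mathbb R^n$ be a function of $y$, and define*

$$S_d=\sum_id_it_i,\qquad M_d=\frac m{p-1}\sum_id_i\varphi(r_i)c_i,\qquad V_d=\frac1{p-1}\sum_id_i^2(1-t_i^2).$$

*For every Lipschitz function $f$ and every real $x$,*

$$E[(S_d-M_d)f(S_d)\mid y]=E[V_df'(S_d)\mid y],\tag{A.4}$$

$$E|S_d-x|\le E|M_d-x|+2E\|d\|/\sqrt{p-1}.\tag{A.5}$$

**Proof.** Given $y$, the $t_i$ are independent. Dropping the index, each has density proportional to $(1-t^2)^{(p-3)/2}k(r)$, where $r^2=y^2-2ymt+m^2$. For $y\ne m$ the factor $k(r)$ is absolutely continuous in $t$, and $\partial r/\partial t=-ym/r$.

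The components of $\mathbf X_i$ and $\mathbf e_i$ orthogonal to $\mathbf v$ coincide. Hence $y\sqrt{1-t^2}=r\sqrt{1-u^2}$, that is, $(1-t^2)y/r=c$. It follows that

$$\frac{\partial}{\partial t}\big\{(1-t^2)^{(p-1)/2}k(r)\big\}=\{m\varphi(r)c-(p-1)t\}\,(1-t^2)^{(p-3)/2}k(r).$$

Integrate by parts against $d_if(S_d)$ in the variable $t_i$. The boundary terms vanish, and summation over $i$ gives (A.4).

For (A.5), put $\sigma_d=\|d\|/\sqrt{p-1}$ and let $f(z)$ be $(z-x)/\sigma_d$ truncated to $[-1,1]$. Then $|z-x|\le(z-x)f(z)+\sigma_d$ and $V_df'\le\sigma_d$. □

We omit the subscript when $d=w(y)$. Thus $S=\mathbf v^T\mathbf T_n(\mathbf X)$.

**Lemma A.5** *We have $b=O(m\sqrt{I/p})$ and $E|M-nb|\le\epsilon_nnm\sqrt{I/p}$. Moreover,*

$$b=Bm+o(m\sqrt{I/p})\tag{A.6}$$

*if $Im^2\to0$, and also if $\kappa/p\to0$ and $Im^2/p\to0$.*

**Proof.** Taking $f=1$ in (A.4) gives

$$b=\frac m{p-1}E[h(G_\mu(y_1))\varphi(r_1)c_1].\tag{A.7}$$

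The first two claims follow from Cauchy–Schwarz, Lemma A.2 and (A.2). For (A.6) it now suffices to show that

$$\langle w(y)c,\varphi(r)\rangle/(p-1)=B+o_p(\sqrt{I/p}).$$

In both cases $m\rho\to0$. Since $\|\mathbf U(\mathbf X_i)-\mathbf U(\mathbf e_i)\|\le2m/r_i$, this gives $|c-(1-u^2)|_n\xrightarrow{p}0$.

Suppose $Im^2\to0$. From $|y_i-r_i|\le m|u_i|+m^2/(2r_i)$ and Lemma A.1,

$$|G(y)-G(r)|_n\le\sqrt J\,|y-r|_n=O_p(m\sqrt I+m^2I)\xrightarrow{p}0.\tag{A.8}$$

By (A.1) and Lemma A.2 we may replace $w(y)c$ by $h(G(r))(1-u^2)$. Now apply (A.2), using that $u_1$ is independent of $r_1$ and $Eu_1^2=1/p$.

Suppose instead that $\kappa/p\to0$. Then $p\to\infty$ and $|1-c|_n\xrightarrow{p}0$. Write $\varphi(r)=\ell(r)+(p-1)/r$. The first term contributes $O_p(\sqrt J/p)=o_p(\sqrt{I/p})$. The second contributes $\beta+o_p(\rho)$ by Lemma A.3, because $|y-r|_n\le m$. Finally $B=\beta+o(\sqrt{I/p})$ by (A.3). □

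**Lemma A.6** *Let the $\mathbf V_i$ be independent and uniform on the unit sphere of $\mathbb R^j$, $j\ge2$, and let $\sum\alpha_i^2=1$. Then $\mathbf W=\sum\alpha_i\mathbf V_i$ satisfies $d_{TV}(\mathbf W,N_j(\mathbf 0,\mathbf I_j/j))\le4\max|\alpha_i|$.*

**Proof.** Both laws are spherical, so it suffices to compare $Y=j\|\mathbf W\|^2$ with the $\chi^2_j$-distribution. Let $\pi_j$ be the density of the latter, and let $\phi:(0,\infty)\to[0,1]$ be continuous with compact support. Put $\bar\phi=\phi-\int\phi\pi_j$ and $f(x)=(2x\pi_j(x))^{-1}\int_0^x\bar\phi\pi_j$. Then $f$ is $C^1$ on $[0,\infty)$ and solves

$$2xf'(x)-(x-j)f(x)=\bar\phi(x).$$

Since $2x\pi_j(x)=\int_0^x(j-z)\pi_j(z)\,dz=\int_x^\infty(z-j)\pi_j(z)\,dz$, we have $|(x-j)f(x)|\le1$. Hence $|2xf'(x)|\le2$.

For a $C^1$ vector field $\mathbf F$, the divergence theorem on the sphere states that

$$(j-1)E[\mathbf V^T\mathbf F(\mathbf V)]=E\,\mathrm{tr}\{(\mathbf I_j-\mathbf V\mathbf V^T)D\mathbf F(\mathbf V)\}.$$

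Apply this in each $\mathbf V_i$ to $\alpha_i\mathbf Wf(Y)$ and sum over $i$. With $\mathbf C=\sum\alpha_i^2(\mathbf V_i\mathbf V_i^T-\mathbf I_j/j)$ we obtain

$$E[(Y-j)f(Y)]=E\Big[2Yf'(Y)\Big(1-\frac j{j-1}\mathbf U(\mathbf W)^T\mathbf C\,\mathbf U(\mathbf W)\Big)\Big].$$

Therefore $|E\bar\phi(Y)|\le4(E\,\mathrm{tr}\,\mathbf C^2)^{1/2}\le4(\sum\alpha_i^4)^{1/2}\le4\max|\alpha_i|$. □

**Proof of Theorem 2.1 and Corollary 2.2.** Put $\sigma_n^2=nA_n$. We first show that $\delta^2=O(\sqrt p)$ implies

$$\sqrt p\,E|V/\sigma_n^2-1|\to0.\tag{A.9}$$

Let $\pi_i=w_i(y)^2/\sum_ja_n(j)^2\le\epsilon_n$ and $\Theta=p\sum\pi_it_i^2$. Then $V/\sigma_n^2-1=(1-\Theta)/(p-1)$. Take $f(x)=x$ and a coordinate vector $d$ in (A.4). This gives

$$E[pt_i^2-1\mid y]=mE[\varphi(r_i)c_it_i\mid y].$$

By Cauchy–Schwarz,

$$E\big|E[\Theta\mid y]-1\big|\le m(\epsilon_nnpI)^{1/2}(E\Theta/p)^{1/2}=\delta(\epsilon_nE\Theta)^{1/2}.$$

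Hence $E\Theta\le2+\epsilon_n\delta^2$, which proves (A.9) when $p\to\infty$. If $p$ is constant, then $E[\Theta\mid y]\to1$ in mean and $\mathrm{Var}(\Theta\mid y)\le p^2\epsilon_n$, so (A.9) holds again.

Write $\mathbf T_n=S\mathbf v+\mathbf T^\perp$. Given $(y,t)$, we have $\mathbf T^\perp=\sum w_i(y)\sqrt{1-t_i^2}\,\mathbf V_i$, with the $\mathbf V_i$ independent and uniform on the unit sphere of $\mathbf v^\perp$. By Lemma A.6 and (A.9), the conditional law of $\mathbf T^\perp$ is within $o_p(1)$ of $N_{p-1}(\mathbf 0,V\mathbf I_{p-1})$ in total variation. By Pinsker's inequality, this law is within $C\sqrt p\,|V/\sigma_n^2-1|$ of $N_{p-1}(\mathbf 0,\sigma_n^2\mathbf I_{p-1})$. Since $S$ is a function of $(y,t)$, we get

$$d_{TV}\big((S,\mathbf T^\perp),\ \mathcal L(S)\otimes N_{p-1}(\mathbf 0,\sigma_n^2\mathbf I_{p-1})\big)\to0.\tag{A.10}$$

For a continuous $\phi$ with values in $[0,1]$, the equation $f'(x)-xf(x)=\phi(x)-E\phi(Z)$ has a solution with $|f|\le2$ and $|f'|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Inserting $f((\cdot-nb)/\sigma_n)$ in (A.4) gives

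$$d_{TV}(S,N(nb,\sigma_n^2))\le2E|V/\sigma_n^2-1|+2E|M-nb|/\sigma_n=o(1+\delta).$$

If $\delta=O(1)$, then $Im^2\to0$, and (A.6) gives $n(b-Bm)/\sigma_n\to0$. Together with (A.10) this proves (a). It also proves (b) for bounded $\delta$, with either value of $\lambda_n$.

Now let $\delta\to\infty$, so that $p\to\infty$. By (A.5) and Lemma A.5, $(S-nb)/\sigma_n=o_p(\delta)$ and $nb/\sigma_n=O(\delta)$. Hence both $S^2/\sigma_n^2$ and $(Z+\sqrt{\lambda_n})^2$ equal $\lambda_n+o_p(\sqrt p)$. The $\chi^2_{p-1}$-density is unimodal and of size $O(p^{-1/2})$, so a shift by $o(\sqrt p)$ changes that law by $o(1)$ in total variation. Thus (A.10) yields (2.2).

If $\kappa=o(p+n^2)$, we may assume that $\kappa/p\to0$ or $p=o(n^2)$. In either case (A.6) applies, and the two values of $\lambda_n$ differ by $o(\sqrt p)$. The corollary is immediate from (2.2). □

We turn to the estimator and assume (iv). By equivariance we may take the true location to be $\mathbf 0$. Put

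$$F(\theta)=D_n(\|\mathbf e_1-\theta\|,\dots,\|\mathbf e_n-\theta\|).$$

Let $\mathcal P$ be the convex hull of the permutations of the score vector. Then $D_n(y)=n\max_{w\in\mathcal P}\langle w,y\rangle$ is convex on $\mathbb R^n$, with subgradient $w(y)$. Hence

$$D_n(y+z)-D_n(y)=n\int_0^1\langle w(y+xz),z\rangle\,dx.\tag{A.11}$$

Let $\mathbf U_n$ be the $n\times p$ matrix with rows $\mathbf U(\mathbf e_i)^T$. It is independent of $r$, and its operator norm is $O_p(1+\sqrt{n/p})$ (Vershynin, 2018, Theorem 4.6.1). The next lemma reduces (1.2) to a ridge version of the rank regression of Jaeckel (1972).

**Lemma A.7** *If $p\to\infty$ and $\tau=O(1/(\sqrt n\rho))$, then uniformly in $\|\theta\|\le\tau$,*

$$F(\theta)=D_n(r-\mathbf U_n\theta)+\tfrac12n\beta\|\theta\|^2+o_p(\sqrt n\,\tau).$$

**Proof.** For $\theta\ne\mathbf 0$, put $\xi_i=(\|\mathbf e_i-\theta\|-r_i)/\|\theta\|\in[-1,1]$. We have the identity

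$$\|\mathbf e_i-\theta\|=r_i-(\mathbf U_n\theta)_i+z_i,\qquad z_i=\|\theta\|^2(1-\xi_i^2)/(2r_i).$$

It shows that $|\xi|_n=O_p(n^{-1/2}+p^{-1/2}+\tau\rho)\xrightarrow{p}0$ uniformly. Also $\rho(|\mathbf U_n\theta|_n+|z|_n)=O_p(\rho\tau)\xrightarrow{p}0$. Apply (A.11) at $r-\mathbf U_n\theta$, and then Lemma A.3 with $\xi^2$ in place of $\xi$. The error is $o_p(n\tau^2\rho)=o_p(\sqrt n\,\tau)$. □

The reflection argument in the following lemma is taken from Schechtman (2006).

**Lemma A.8** *If $p\ge4$ and $\Lambda:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz in the Euclidean norm, then*

$$E\sup_{\|\mathbf v\|=\|\mathbf v'\|=1}|\Lambda(\mathbf U_n\mathbf v)-\Lambda(\mathbf U_n\mathbf v')|\le CL$$

*for an absolute constant $C$.*

**Proof.** The vectors $\mathbf v+\mathbf v'$ and $\mathbf v-\mathbf v'$ are orthogonal, and by continuity we may assume $\mathbf v'\ne-\mathbf v$. Given $\mathbf U_n(\mathbf v+\mathbf v')$, the difference is an odd function of $n$ independent uniform points on a sphere of dimension $p-2$. Its Lipschitz constant is at most $L\|\mathbf v-\mathbf v'\|$.

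On any product of such spheres, a centered 1-Lipschitz function exceeds $x$ in absolute value with probability at most $2e^{-cpx^2}$, with $c$ absolute (Ledoux, 2001, Chapter 5). The increments are therefore subgaussian with constant $CL\|\mathbf v-\mathbf v'\|/\sqrt p$. Dudley's inequality (Vershynin, 2018, Section 8.1) bounds the expected supremum by a multiple of $Lp^{-1/2}\int_0^2\{p\log(6/x)\}^{1/2}dx$. □

**Proof of Theorem 2.3.** Put $\tau=\sqrt{p/(nI)}$ and

$$\mathcal R(\theta)=F(\theta)-F(\mathbf 0)+\mathbf T_n(\mathbf e)^T\theta.$$

This function is convex and non-negative, and it vanishes at $\mathbf 0$. We will show that, for every $K$,

$$\sup_{\|\theta\|\le K\tau}\big|\mathcal R(\theta)-\tfrac12nB\|\theta\|^2\big|=o_p(\sqrt n\,\tau).\tag{A.12}$$

*Step 1: a fixed point.* Fix a unit vector $\mathbf v$, and let $S(m)$ be the value of $S$ for the data $\mathbf e_i+m\mathbf v$. We claim that

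$$E|S(m)-S(0)-nBm|=o(\sqrt n)\tag{A.13}$$

for every sequence $m\le K\tau$, and hence uniformly in such $m$. By (2.3) we may assume that $p/n\to0$ or $\kappa/p\to0$. Since $Im^2\le K^2p/n$, Lemma A.5 gives $E|M-nBm|=o(\sqrt n)$ and $n(b-Bm)=o(\sqrt n)$. If $p\to\infty$, (A.13) follows by applying (A.5) to $S(m)$ and $S(0)$.

If $p$ is constant, apply (A.5) with $d=w(y)-h(G_{m\mathbf v}(y))$ and $x=0$, and likewise with $m=0$. By Lemma A.2, $S(m)-S(0)$ differs by $o(\sqrt n)$ in mean from

$$\sum_i\{h(G_{m\mathbf v}(y_i))t_i-h(G(r_i))u_i\}.$$

This i.i.d. sum has mean $nb$. By (A.8), Lemma A.2 and uniform integrability, $h(G_{m\mathbf v}(y_1))-h(G(r_1))\to0$ in $L^2$. Also $t_1-u_1\xrightarrow{p}0$. The variance of the sum is therefore $o(n)$, and (A.13) follows.

Since $\mathcal R(-m\mathbf v)=\int_0^m\{S(x)-S(0)\}\,dx$, the expansion in (A.12) holds along every non-random sequence of points.

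*Step 2: uniformity.* Note that $nB\tau^2/(\sqrt n\,\tau)=\|h\|_2\sqrt{e(h,G)}$ is bounded away from $0$ and $\infty$. For constant $p$, (A.12) follows from Step 1, because pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991).

Let $p\to\infty$. Lemma A.7 applies, since $\sqrt n\,\tau\rho\le3$. It gives

$$\mathcal R(\theta)=\Lambda(\mathbf U_n\theta)+\tfrac12n\beta\|\theta\|^2+o_p(\sqrt n\,\tau),\qquad \Lambda(x)=D_n(r-x)-D_n(r)+n\langle w(r),x\rangle.$$

For large $C$, the ball $\mathcal B=\{x:|x|_n\le C\tau(n^{-1/2}+p^{-1/2})\}$ contains $\mathbf U_n\theta$ for all $\|\theta\|\le K\tau$, with probability close to 1. By (2.3) and $\kappa\le p$,

$$J\tau^2(n^{-1}+p^{-1})=\kappa p/n^2+\kappa/n\to0.$$

So Lemmas A.1 and A.2 give $\sup_{x\in\mathcal B}|w(r-x)-w(r)|_n\xrightarrow{p}0$. By (A.11), $\Lambda$ is then Lipschitz on $\mathcal B$, with a constant $o_p(\sqrt n)$ that depends only on $r$.

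Compose $\Lambda$ with the projection onto $\mathcal B$ and apply Lemma A.8 given $r$. For each fixed $K'\le K$, the oscillation of $\mathcal R$ on the sphere $\|\theta\|=K'\tau$ is $o_p(\sqrt n\,\tau)$. By Step 1 the expansion is thus uniform on each such sphere. As $\mathcal R$ is non-decreasing along rays, a finite grid of radii gives (A.12).

*Step 3: the minimizer.* The quadratic function $\frac12nB\|\theta\|^2-\mathbf T_n(\mathbf e)^T\theta$ is minimized at $\theta^*=\mathbf T_n(\mathbf e)/(nB)$, and $\|\theta^*\|=O_p(\tau)$. By (A.12), with probability tending to 1, $F$ exceeds $F(\theta^*)$ on the whole sphere $\|\theta-\theta^*\|=\varepsilon\tau$. Convexity gives $\|\hat\mu_n-\theta^*\|=o_p(\tau)$, which is the first part of (2.4).

By equivariance the remainder $nB\hat\mu_n-\mathbf T_n(\mathbf e)$ is spherically symmetric. Its image under $\mathbf L_n$ is therefore $o_p(\sqrt{n/p})$, and the second part of (2.4) follows from (2.1). □

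We now use the convex gaussian min-max theorem (Thrampoulidis, Oymak and Hassibi, 2015, Theorem 3). Let $\Gamma$ ($n\times p$), $\mathbf Z\in\mathbb R^n$ and $\mathbf Z'\in\mathbb R^p$ have independent standard normal entries. For a continuous $\psi$, and with $\vartheta$ and $w$ ranging over compact sets, put

$$\mathcal O=\min_\vartheta\max_w\{w^T\Gamma\vartheta+\psi(\vartheta,w)\},\qquad \mathcal O'=\min_\vartheta\max_w\{\|\vartheta\|\mathbf Z^Tw+\|w\|\mathbf Z'^T\vartheta+\psi(\vartheta,w)\}.$$

Then $P(\mathcal O<x)\le2P(\mathcal O'\le x)$. If both sets are convex and $\psi$ is convex-concave, then also $P(\mathcal O>x)\le2P(\mathcal O'\ge x)$. This method, together with monotone 1-Lipschitz functions, was applied to sorted $\ell_1$ penalties by Hu and Lu (2019).

**Proof of Theorem 3.1.** The contraction property gives $\|Q_s-Q_{s'}\|_2\le\gamma|s-s'|$. Passing from $\zeta\circ Q$ to $\zeta\circ Q'$ and rescaling shows that

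$$|N(Q,s)-N(Q',s')|\le\|h\|_2\big(2\|Q-Q'\|_2+|s-s'|\big).\tag{A.14}$$

So $\Psi_n$ is continuous, with $\Psi_n(0)=0$ and $\Psi_n(s)\ge s^2/2-(1+\gamma)s\|h\|_2$. Hence minimizers $s_n$ exist and are bounded. Fix $K>\sup s_n+1$.

*Step 1: gaussian comparison.* Multiply the rows of $-\mathbf U_n$ by independent $\chi_p$-variables. The result is a standard gaussian matrix $\Gamma$, independent of $r$. Since $\liminf p/n>0$, the $n$ multipliers are uniformly $\sqrt p\,(1+o_p(1))$ and $\mathbf U_n$ has operator norm $O_p(1)$.

Put $Y^0=n\beta r$. By Lemma A.7, uniformly in $\|\vartheta\|\le K$,

$$\beta\Big\{F\Big(\frac{\vartheta}{\sqrt n\beta}\Big)-F(\mathbf 0)\Big\}=\frac{\|\vartheta\|^2}2+\max_{w\in\mathcal P}\langle w,Y^0+\gamma\Gamma\vartheta\rangle-\frac{D_n(Y^0)}n+o_p(1).\tag{A.15}$$

Apply the min-max theorem given $r$, on a set $\{\|\vartheta\|\in\mathcal S\}$ with $\mathcal S\subset[0,K]$ compact. In the auxiliary problem the best direction of $\vartheta$ is $-\mathbf Z'$ for every $w$, and $\|\mathbf Z'\|/\sqrt p\xrightarrow{p}1$. The auxiliary value is therefore $\min_{s\in\mathcal S}\hat\Psi(s)+o_p(1)$, where $Y^s=Y^0+\gamma s\mathbf Z$ and

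$$\hat\Psi(s)=\frac{s^2}2+\max_{w\in\mathcal P}\{\langle w,Y^s\rangle-s|w|_n\}-\frac{D_n(Y^0)}n.$$

Note that $\hat\Psi(s)-s^2/2$ is convex.

*Step 2: the form of $\hat\Psi$.* By the minimax theorem, the maximum equals $\min\{D_n(Y^s-z)/n:|z|_n\le s\}$. Label the observations so that $Y^s$ is increasing. Sorting $Y^s-z$ does not increase $|z|_n$. We may thus assume that $Y^s-z$ is non-decreasing, and the value is then $D_n(Y^s)/n-\langle w(Y^s),z\rangle$.

Replace $z$ by its isotonic regression $z^*$. Then $|z^*|_n\le|z|_n$, and $\langle w(Y^s),z^*\rangle\ge\langle w(Y^s),z\rangle$ by (iv). Also

$$0\le z^*_{i+1}-z^*_i\le(z_{i+1}-z_i)^+\le Y^s_{i+1}-Y^s_i.$$

Consequently

$$\hat\Psi(s)=\frac{s^2}2+\frac{D_n(Y^s)-D_n(Y^0)}n-\hat N(s),$$

where $\hat N(s)$ is the maximum of $\langle w(Y^s),\zeta(Y^s)\rangle$ over non-decreasing 1-Lipschitz $\zeta$ with $|\zeta(Y^s)|_n\le s$.

*Step 3: $\hat\Psi(s)-\Psi_n(s)\xrightarrow{p}0$ for every non-random sequence $s\in[0,K]$.* Let $H_x$ be the distribution function of $Y_1^x$. By (A.11), Lemma A.2 and (A.2), the middle term of $\hat\Psi$ differs by at most $\gamma s\epsilon_n$ in mean from

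$$\gamma\int_0^sE[h(H_x(Y_1^x))Z_1]\,dx.$$

This number equals $\int h(Q_s-Q_0)$. To see this, freeze $\gamma$, $s$ and the law of $Y_1^0$, and let the sample size grow. The middle term is $\int h_n(\hat Q_s-\hat Q_0)$, where the $\hat Q$ are empirical quantile functions. Almost surely $\hat Q_s-\hat Q_0$ is bounded in $L^2$ and converges almost everywhere, hence weakly, to $Q_s-Q_0$.

For $\hat N$, write $Y_i^s=Q_s(\xi_i)$ with $\xi_i$ uniform. The competitors are then the vectors $z(\xi)$ with $z=\zeta\circ Q_s$. Truncating $\zeta$ at $\pm K_1$ preserves the constraints and affects a set of measure at most $K^2/K_1^2$. By (A.1) and its analogue for $h$, this changes $\hat N(s)$ and $N(Q_s,s)$ by an amount that is uniformly small for large $K_1$.

The non-decreasing functions bounded by $K_1$ have finite bracketing numbers. Hence, using also Lemma A.2, uniformly over this class,

$$|z(\xi)|_n-\|z\|_2\xrightarrow{p}0,\qquad \langle w(Y^s),z(\xi)\rangle-\int hz\xrightarrow{p}0.$$

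A function that meets one of the two norm constraints therefore meets the other after multiplication by a factor in $[0,1]$ that moves it by $o_p(1)$. Thus $\hat N(s)-N(Q_s,s)\xrightarrow{p}0$.

*Step 4: localization.* Fix $\varepsilon\in(0,1)$. By Step 3, $\hat\Psi(s_n)=\Psi_n(s_n)+o_p(1)$. Also $\hat\Psi(s_n\pm\varepsilon/2)\ge\Psi_n(s_n)-o_p(1)$, whenever the argument is non-negative. Since $\hat\Psi(s)-s^2/2$ is convex,

$$\min\{\hat\Psi(s):0\le s\le K,\ |s-s_n|\ge\varepsilon\}\ge\Psi_n(s_n)+\varepsilon^2/4-o_p(1).$$

By the first inequality of the min-max theorem, the same lower bound holds for (A.15) over the corresponding $\vartheta$. By the second, the minimum of (A.15) over the whole ball is at most $\Psi_n(s_n)+o_p(1)$.

With probability tending to 1, all minimizers over the ball thus satisfy $|\|\vartheta\|-s_n|<\varepsilon$. They are interior points, so by convexity they are exactly the global minimizers. This proves (3.2). The normal limit follows because the direction of $\hat\mu_n$ is uniform and independent of its norm. □

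**Proof of Corollary 3.2.** Since $\gamma\to0$, (A.14) gives $\Psi_n(s)=s^2/2-N(Q_0,s)+o(1)$ uniformly on $[0,K]$. The function $N(Q_0,\cdot)$ is concave, so the approximating function is strongly convex. Minimizing it amounts to minimizing $\|z\|_2^2/2-\int hz$ over $\mathcal Z(Q_0)$, and its minimizer is $\|\tilde h_n\|_2$. Hence $s_n-\|\tilde h_n\|_2\to0$. The set $\mathcal Z(Q_0)$ is invariant under addition of constants, so $\|\tilde h_n\|_2\ge\int\tilde h_n=\bar h>0$. □

**Proof of Corollary 4.1.** Here $I=1$ and $\rho^2=1/(p-2)$, so $\kappa=(2p-3)/(p-2)$ by Lemma A.1. Both $\sqrt p\,\beta$ and $\sqrt p\,B$ tend to $\bar h$. For $\eta=\infty$, (4.1) follows from Theorems 2.1 and 2.3.

For $\eta<\infty$, note that $G^{-1}-\sqrt p\to\Phi^{-1}/\sqrt2$ in $L^2$. Up to an additive constant, which does not affect $\mathcal Z$, we get $Q_0\to\eta\bar h\Phi^{-1}$ in $L^2$. The previous proof, with this limit in place of $Q_0$, gives $s_n\to\|\tilde h\|_2$ and hence (4.1).

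For $h(u)=2u$, symmetry and uniqueness of the projection show that $\tilde h-1$ is an odd, $\eta$-Lipschitz function of $x=\Phi^{-1}(u)$. It is therefore bounded by $\eta|x|$ in absolute value. Under this bound, the function pointwise nearest to $2\Phi(x)-1$ is

$$\mathrm{sign}(x)\min\{\eta|x|,\,2\Phi(|x|)-1\}.$$

This function is non-decreasing and $\eta$-Lipschitz, because $\Phi$ is concave on $(0,\infty)$. This proves (4.2). The minimum equals $2\Phi(|x|)-1$ for all $x$ exactly when $\eta\ge\sqrt{2/\pi}$, that is, when $\lim p/n^2\le\pi/4$. □

**Proof of Proposition 4.2.** We have $\ell(r_1)=(pZ+1)/r_1$, $\varphi(r_1)=p(Z+1)/r_1$ and $\int h\Phi^{-1}=\nu$. This gives the stated limits, and also $\beta\to1$ and $\rho\to1$.

In (a), $p(y_1^2-1-m^2)/2=p(r_1^2-1)/2+r_1\sqrt p\,u_1$ converges in distribution, jointly with $Z$, to $Z+Z'$, where $Z'$ is an independent standard normal variable. By (A.7),

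$$b/m\to E\big[h\big(\Phi((Z+Z')/\sqrt2)\big)(1+Z)\big]=1+\nu/\sqrt2.$$

The two values of $\lambda_n/\sqrt p$ in Theorem 2.1 thus have different finite limits.

In (b), $Q_s-n\beta\to\sqrt{1+s^2}\,\Phi^{-1}$ in $L^2$, uniformly in $s$. The function $sh/\|h\|_2$ has slope $s\sqrt3\le\sqrt{2\pi(1+s^2)}$, so it belongs to $\mathcal Z(\sqrt{1+s^2}\,\Phi^{-1})$. By (A.14),

$$\Psi_n(s)\to s^2/2+\nu(\sqrt{1+s^2}-1)-s\|h\|_2$$

uniformly, and Theorem 3.1 gives the result. □

## References

Cacoullos, T., Papathanasiou, V. and Utev, S.A. (1994). Variational inequalities with examples and an application to the central limit theorem. *The Annals of Probability*, **22**, 1607–1618.

Chen, L.H.Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*, Springer, Berlin.

Cheng, G., Peng, L. and Zou, C. (2023). Statistical inference for ultrahigh dimensional location parameter based on spatial median. *Statistica Sinica*, preprint SS-2023-0242.

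Cutting, C., Paindaveine, D. and Verdebout, T. (2017). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. *The Annals of Statistics*, **45**, 1024–1058.

El Karoui, N., Bean, D., Bickel, P.J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, **110**, 14557–14562.

Feng, L. (2026). *High-Dimensional Data Analysis for Elliptically Symmetric Distributions*. arXiv:2604.13944.

Feng, L., Liu, B. and Ma, Y. (2021). An inverse norm sign test of location parameter for high-dimensional data. *Journal of Business & Economic Statistics*, **39**, 807–815.

Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*, Academic Press, New York.

Hallin, M. and Paindaveine, D. (2002). Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. *The Annals of Statistics*, **30**, 1103–1133.

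Hössjer, O. and Croux, C. (1995). Generalizing univariate signed rank statistics for testing and estimating a multivariate location parameter. *Journal of Nonparametric Statistics*, **4**, 293–308.

Hu, H. and Lu, Y.M. (2019). SLOPE for sparse linear regression: asymptotics and optimal regularization. arXiv:1903.11582.

Jaeckel, L.A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *The Annals of Mathematical Statistics*, **43**, 1449–1458.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence.

Li, W. and Xu, Y. (2022). Asymptotic properties of high-dimensional spatial median in elliptical distributions with application. *Journal of Multivariate Analysis*, **190**, 104975.

Meckes, E.S. and Meckes, M.W. (2007). The central limit problem for random vectors with symmetries. *Journal of Theoretical Probability*, **20**, 697–720.

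Möttönen, J., Nordhausen, K., Oja, H. and Radojicic, U. (2023). The asymptotic properties of the one-sample spatial rank methods. arXiv:2308.06264.

Paindaveine, D. and Verdebout, T. (2016). On high-dimensional sign tests. *Bernoulli*, **22**, 1745–1769.

Peters, D. and Randles, R.H. (1990). A multivariate signed-rank test for the one-sample location problem. *Journal of the American Statistical Association*, **85**, 552–557.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, **7**, 186–199.

Schechtman, G. (2006). Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Advances in Mathematics*, **200**, 125–135.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proceedings of Machine Learning Research*, **40**, 1683–1709.

Vershynin, R. (2018). *High-Dimensional Probability*, Cambridge University Press, Cambridge.

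Wang, L., Peng, B. and Li, R. (2015). A high-dimensional nonparametric multivariate test for mean vector. *Journal of the American Statistical Association*, **110**, 1658–1669.

Yan, G., Zhao, P. and Feng, L. (2025). Inverse norm weighted maxsum test for high dimensional location parameters. arXiv:2501.14168.
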